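# When Do Asymmetric Price Updates Clear a Market?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the price update inside the ML-powered combinatorial clock auction of Soumalias, Weissteiner, Heiss and Seuken. It reacts $1+\mu$ times more strongly to over-demand than to under-demand, so it is no longer a subgradient method. We ask whether it still finds prices at which every bidder has a unique favorite bundle and the market clears, whenever such prices exist. For $\mu=0$, it does so for all valuations. For every $\mu>0$, we determine the maximal domain on which it does so. It consists of the *bidirected* valuations, whose demand changes only in the directions $\pm e_j$ and $\pm e_j\pm e_k$. This domain contains all strong substitutes and allows certain complements. On it, the market clears exactly even if the adjustment speeds are chosen adversarially within a fixed ratio. Every other valuation, combined with elementary bidders, can trap the prices away from equilibrium, however small the steps. We also determine the cost of the asymmetry. With $m$ items, fixed $\mu>0$, initial price error $\Delta$ and step size $\gamma$, clearing takes $\Theta((1+\mu)^m\Delta/\gamma)$ steps in the worst case, already for unit-demand bidders. For strong substitutes, starting at low prices removes the exponential factor.

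## 1 Introduction

*Combinatorial auctions* sell several items to bidders who have preferences over bundles. In *clock auctions* (Ausubel, Cramton and Milgrom 2006), the auctioneer posts item prices and the bidders reply with the bundles they want. If these bundles exactly exhaust the supply, the allocation is efficient. The classical way to search for such prices is *tâtonnement*, which moves each price in proportion to its excess demand. Its convergence is well understood, because it is subgradient descent on a convex function $W$ (Ausubel 2006; Paes Leme and Wong 2017).

However, an auctioneer does not regard the two kinds of error as equal. Replies with under-demand form a feasible allocation, whereas replies with over-demand do not. It is therefore natural to raise prices faster than one lowers them.

### 1.1 Asymmetric Updates in ML-Powered Auctions

Soumalias et al. (2024) do this in ML-CCA. They fit a neural network to each bidder's replies, and their procedure NextPrice selects the next query by running tâtonnement on the fitted valuations. To favor feasibility, it multiplies upward steps by $1+\mu$. Their experiments use $\mu=2$, and the later hybrid auction of Soumalias et al. (2025) also calls NextPrice.

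Soumalias et al. (2024) prove that, when clearing prices exist, forbidding over-demand does not change the minimizers of $W$. This result concerns the optimization problem and leaves the modified dynamics unexamined. We therefore ask: *if the market can be cleared, does the asymmetric update clear it, and how long does this take?*

### 1.2 Our Contributions

We answer both parts of this question.

1. We prove that the update clears every market of bidirected bidders that has robust clearing prices. This holds from every starting point, for all tie-breaking, and for arbitrary item- and time-dependent speeds of bounded ratio (Theorem 1).
2. We prove that this domain is maximal for every $\mu>0$ (Theorem 2). Thus, the domain shrinks discontinuously at $\mu=0$ and does not depend on $\mu$ thereafter.
3. We show that the exponential bound in Theorem 1 is tight up to a factor depending only on $\mu$ (Theorem 3). The worst-case dependence on $m$ is polynomial exactly when $\mu=O(\log m/m)$. An exponential slowdown persists with one copy of each item and no identical bidders (Theorem 4).
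4. We show that, for strong substitutes, a low starting point avoids the slowdown (Proposition 1).

### 1.3 Further Related Work

For divisible goods and continuous demand, Arrow, Block and Hurwicz (1959) proved the stability of sign-preserving price adjustment under gross substitutes, using a maximum norm as a Lyapunov function. With indivisible goods, demand jumps, and asymmetric speeds turn the resulting oscillations into a drift. Our potential refines the maximum norm to control this drift.

For indivisible goods, Milgrom and Strulovici (2009) showed that clock auctions converge to a pseudo-equilibrium under weak substitutes. Ausubel (2006), Sun and Yang (2009) and Fujishige and Yang (2025) reach exact equilibria on successively larger domains, up to all unimodular demand types. Their auctioneers compute a coordinated price change from the bidders' demand sets. Paes Leme and Wong (2017) need only aggregate demand, but use cutting planes. Finster et al. (2026) analyze an asynchronous clock whose steps are unbiased subgradient estimates. In contrast, our steps are uncoordinated across items and may be biased. We know of no earlier characterization or tight rate for such dynamics.

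Karimireddy et al. (2019) showed that taking the signs of a subgradient can destroy convergence, and our Example 1 is in the same spirit. The form of Theorem 2 follows the maximal domain theorem of Gul and Stacchetti (1999). We use the demand types of Baldwin and Klemperer (2019). The link between edge directions and orderings in Lemma 1 is familiar from bisubmodular polyhedra and Coxeter matroids (Bouchet and Cunningham 1995; Borovik, Gelfand and White 2003).

### 1.4 Practical Considerations and Scope

Our valuations can be read as true valuations or as fitted ones. By the universality theorem of Soumalias et al. (2024), every market below is a possible input to NextPrice. A *step* is one iteration of that procedure.

The implementation of NextPrice also scales its learning rates by the current prices and adapts $\mu$. Theorem 1 allows such changes as long as the rates within a step have bounded ratio. Our negative results concern the basic rule (2) with constant $\mu$. They are worst-case results and do not contradict its good performance in simulations.

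## 2 Preliminaries

### 2.1 Formal Model

There are $n$ bidders and $m$ items with capacities $c\in\mathbb N^m$. The bundle space is $\mathcal X=\prod_j\{0,\dots,c_j\}$. Each valuation $v_i:\mathcal X\to\mathbb R_{\ge0}$ is monotone with $v_i(0)=0$. For $p\in\mathbb R^m_{\ge0}$, the demand sets and the set of possible excess demands are

$$D_i(p)=\arg\max_{x\in\mathcal X}\{v_i(x)-\langle p,x\rangle\},\qquad Z(p)=\sum_iD_i(p)-c .$$

Adding the optimality inequalities at two price vectors gives the *law of demand*, for each bidder and in aggregate:

$$\langle p-p',z-z'\rangle\le0\qquad\text{for } z\in Z(p),\ z'\in Z(p').\tag{1}$$

A positive price vector is *clearing* if $0\in Z(p)$. Following Paes Leme and Wong (2017), we focus on prices that clear the market without coordinated tie-breaking.

**Definition 1 (Robust Clearing Prices).** A positive vector $p^*$ is *robust* if $Z(p^*)=\{0\}$. It is *$\delta$-robust* if $\min_jp_j^*\ge\delta$ and $Z(p)=\{0\}$ whenever $\|p-p^*\|_\infty<\delta$.

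Since $\mathcal X$ is finite, every robust vector is $\delta$-robust for some $\delta>0$. If no robust vector exists, then at every positive price vector some truthful replies fail to clear the market.

### 2.2 Price Update Rules

At step $t$, we observe an arbitrary $z^t\in Z(p^t)$. The run *clears* and stops if $z^t=0$. Write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, coordinatewise. Given a schedule of step sizes $\gamma_t>0$, the *asymmetric rule* is

$$p^{t+1}=\big(p^t+\gamma_t\,\psi(z^t)\big)^+,\qquad \psi(z)=z+\mu z^+ .\tag{2}$$

More generally, a *$\kappa$-rule* is any update

$$p_j^{t+1}=\big(p_j^t+\gamma_{t,j}z_j^t\big)^+,\qquad \gamma_t\le\gamma_{t,j}\le\kappa\gamma_t,\tag{3}$$

where $\gamma_{t,j}$ may depend on the whole history, including $z^t$. For rule (2), we set $\kappa=1+\mu$. Given a $\delta$-robust vector, we call the steps *small* if always $|\gamma_{t,j}z_j^t|<\delta$. The condition $\kappa\gamma_tn\|c\|_\infty<\delta$ suffices.

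**Remark 1 (The Symmetric Case).** For $\mu=0$, a small constant step clears every market with a $\delta$-robust $p^*$. This is the perceptron argument (Novikoff 1962). Applying (1) throughout the $\delta$-ball around $p^*$ gives $\langle p^t-p^*,z^t\rangle\le-\delta\|z^t\|_1$. Hence $\|p^t-p^*\|_2^2$ falls by at least $\gamma\delta\|z^t\|_1$ per step.

## 3 The Domain of Asymmetric Price Updates

In this section, we first show how the asymmetric rule can fail. We then identify the valuations for which it succeeds.

**Example 1.** Let $c=(3,3)$. One bidder values any bundle containing $(1,1)$ at $1000$. The other has

$$v(x)=\max\{100\cdot\mathbf 1_{x\ge(2,2)},\ 98\cdot\mathbf 1_{x\ge(3,0)},\ 98\cdot\mathbf 1_{x\ge(0,3)}\}.$$

The vector $(1,1)$ is robust. Run (2) from $(10,11)$ with $\mu=1$ and $\gamma\le1/4$. The excess demand is $(1,-2)$ if $p_1<p_2$, it is $(-2,1)$ if $p_1>p_2$, and it is one of these at a tie. Thus $|p_1-p_2|\le1$ and $p_1+p_2=21$ forever.

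### 3.1 Convergence for Bidirected Valuations

In Example 1, the second bidder trades two copies of one item for one copy of the other. The next definition excludes such trades.

**Definition 2 (Bidirected Valuations).** A valuation has *demand type* $A\subset\mathbb Z^m$ if, at every positive price vector where the convex hull of its demand set is a line segment, this segment is parallel to a vector in $A$. The valuation is *bidirected* if it has demand type

$$B=\{\pm e_j\}\cup\{\pm e_j\pm e_k:j\ne k\}.$$

Strong substitutes have demand type $\{\pm e_j\}\cup\{e_j-e_k:j\neq k\}$ (Baldwin and Klemperer 2019), so they are bidirected. We call a bidder *elementary* if she is unit-demand, or single-minded for one copy each of two items. Elementary bidders are also bidirected.

Define

$$\omega_r=1+\kappa+\dots+\kappa^{r-1},\qquad S_m=\omega_1+\dots+\omega_m .$$

**Theorem 1 (Convergence).** *Let all bidders be bidirected and let $p^*$ be $\delta$-robust. In every run of a $\kappa$-rule with small steps, $\|p^t-p^*\|_\infty$ is nonincreasing, and*

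$$\sum_t\gamma_t\left\lceil\tfrac12\|z^t\|_1\right\rceil\le S_m\,\|p^0-p^*\|_\infty .$$

*In particular, the run clears if $\sum_t\gamma_t=\infty$. For constant $\gamma_t=\gamma$, it clears within $S_m\|p^0-p^*\|_\infty/\gamma$ steps.*

*Proof.* The full proof is in Appendix A. The idea is to rank the items by their price errors. Each unit of excess demand that enlarges an error can be matched with a unit that reduces a higher-ranked error. We then weight the ranks so that every matched pair makes progress. ∎

**Remark 2 (Signs Suffice).** Excess demands are bounded integers. Hence, any rule that moves each price by an amount between two positive constants, in the direction of its excess demand, is a $\kappa$-rule for some $\kappa$. The auctioneer thus needs to observe only the signs of excess demand.

For example, consider unit capacities and at least two bidders with integer-valued gross substitutes valuations. Robust prices then exist exactly when the efficient allocation is unique (Paes Leme and Wong 2017). Whenever it is unique, all such sign rules with small steps clear the market.

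### 3.2 Maximality

We extend a valuation to a larger market by letting it ignore all additional items and copies. This does not change its demand at positive prices.

**Theorem 2 (Price Traps).** *Let $\mu>0$ and let $v$ be any valuation that is not bidirected. There is a market, consisting of copies of $v$ and elementary bidders, that has robust clearing prices and the following property. For some $\hat p$ and some $\varepsilon,\bar\gamma>0$:*

1. *all vectors in $Q=\{p:\|p-\hat p\|_\infty\le3\varepsilon\}$ are positive, and none is clearing;*
2. *for every schedule with $\gamma_t\le\bar\gamma$ and almost every $p^0$ with $\|p^0-\hat p\|_\infty\le\varepsilon$, every run of (2) stays in $Q$ forever.*

*Proof.* The full proof is in Appendix B. The idea is that bidders who alternate between two identical items can hold up both prices even when the two are jointly under-demanded. A chain of such pairs amplifies a flow of demand by any desired factor. The valuation $v$ closes this chain into a self-sustaining loop. ∎

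Call rule (2) *reliable* on a class of valuations if, in every market from that class with robust prices, every run with a sufficiently small constant step clears. Theorems 1 and 2 give our characterization.

**Corollary 1 (Maximal Domain).** *Fix $\mu>0$. Let $\mathcal V$ contain the elementary valuations and be closed under extension to larger markets. Rule (2) is reliable on $\mathcal V$ if and only if every valuation in $\mathcal V$ is bidirected.*

This boundary differs from the boundary for the *existence* of clearing prices. Three elementary bidders with equal values for the three pairs of three single-copy items have no clearing prices.

## 4 The Cost of Asymmetry

In this section, we show that the exponential factor in Theorem 1 is necessary for rule (2) itself. We then show how to avoid it for substitutes.

### 4.1 Lower Bounds

**Theorem 3 (Tightness).** *Let $m\ge2$, $\mu>0$ and $\Delta\ge2m$. There is a unit-demand market with $m$ items and a $\frac12$-robust vector $p^*$ with the following property. For every schedule with $\kappa\gamma_t\|c\|_\infty<\frac12$ and almost every $p^0\in p^*+[\Delta,2\Delta]^m$, a run of (2) that clears at step $T$ satisfies*

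$$\sum_{t<T}\gamma_t\ge\frac{\omega_m\Delta}{2e}.$$

*There is also such a market with capacities at most $2$ and at most $2m$ bidders, for which the lower bound is $(1+\mu/2)^{\lfloor m/2\rfloor}\Delta/2$.*

*Proof.* See Appendix C.1. ∎

Since $\omega_r\le\omega_{r+1}/\kappa$, we have $S_m\le\min\{m,1+1/\mu\}\,\omega_m$. For fixed $\mu>0$, the worst-case number of steps is therefore $\Theta((1+\mu)^m\Delta/\gamma)$. If $\mu$ varies with $m$, the factor multiplying $\Delta/\gamma$ is polynomial exactly when $\mu=O(\log m/m)$. The first market in Theorem 3 has very many bidders, but the second already gives the same threshold.

Both markets contain identical bidders who switch simultaneously. The slowdown does not depend on this feature.

**Theorem 4 (Unit Capacities).** *Let $m\ge2$ and $\Delta\ge2m$, and let $\mu\ge1$ be an integer. There is a market with $m$ single-copy items, $m$ distinct unit-demand bidders and a $\frac12$-robust vector $p^*$ with the following property. Suppose that $\kappa\gamma<\frac12$, that $\Delta/\gamma$ is an integer, and that $p^0$ is uniform on $p^*+[\Delta,2\Delta]^m$. With probability at least $1-e^{-(m-1)/50}$, rule (2) with constant step $\gamma$ needs at least*

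$$\left(\frac32\right)^{(m-1)/10}\frac{\Delta}{16\gamma}$$

*steps to clear.*

*Proof.* See Appendix C.2. ∎

This effect resembles the exponentially small current of an exclusion process driven against its bias (Blythe et al. 2000), although our dynamics are deterministic.

### 4.2 Starting from Low Prices

The lower bounds start above the clearing prices. From below, the asymmetry is harmless for substitutes.

**Proposition 1.** *Let all bidders have strong substitutes valuations, let $p^*$ be $\delta$-robust and let $p^0\le p^*$. For $\mu>0$, rule (2) with a small constant step $\gamma$ clears within $\|p^*-p^0\|_1/(\mu\gamma)$ steps.*

*Proof.* See Appendix A.3. ∎

The choice $p^0=0$ always qualifies. NextPrice instead starts from a random perturbation of earlier clock prices, which need not lie below any clearing vector.

## 5 Conclusion

We have characterized when asymmetric tâtonnement finds robust clearing prices. Any positive asymmetry reduces its maximal domain from all valuations to the bidirected ones. On this domain, every bounded asymmetry is tolerated, at a worst-case cost of order $(1+\mu)^m$.

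The results support two safeguards for ML-powered auctions. One can run the symmetric rule before turning on the asymmetry and, for substitutes, start the asymmetric rule at low prices. We have not addressed the quality of the feasible prices that the rule finds when no clearing prices exist.

## References

- Arrow, K. J.; Block, H. D.; and Hurwicz, L. 1959. On the stability of the competitive equilibrium, II. *Econometrica* 27.
- Ausubel, L. M. 2006. An efficient dynamic auction for heterogeneous commodities. *American Economic Review* 96.
- Ausubel, L. M.; Cramton, P.; and Milgrom, P. 2006. The clock-proxy auction: A practical combinatorial auction design. In *Combinatorial Auctions*. MIT Press.
- Baldwin, E.; and Klemperer, P. 2019. Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica* 87.
- Blythe, R. A.; Evans, M. R.; Colaiori, F.; and Essler, F. H. L. 2000. Exact solution of a partially asymmetric exclusion model using a deformed oscillator algebra. *Journal of Physics A* 33.
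- Borovik, A. V.; Gelfand, I. M.; and White, N. 2003. *Coxeter Matroids*. Birkhäuser.
- Bouchet, A.; and Cunningham, W. H. 1995. Delta-matroids, jump systems, and bisubmodular polyhedra. *SIAM Journal on Discrete Mathematics* 8.
- Finster, S.; Goldberg, P. W.; Lock, E.; and Tullii, M. 2026. Decentralized dynamics in trading networks. arXiv:2602.20868.
- Fujishige, S.; and Yang, Z. 2025. A universally efficient dynamic auction for all unimodular demand types. University of York Discussion Paper 25/02.
- Gul, F.; and Stacchetti, E. 1999. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87.
- Karimireddy, S. P.; Rebjock, Q.; Stich, S. U.; and Jaggi, M. 2019. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*. arXiv:1901.09847.
- Milgrom, P.; and Strulovici, B. 2009. Substitute goods, auctions, and equilibrium. *Journal of Economic Theory* 144.
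- Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*.
- Paes Leme, R.; and Wong, S. C. 2017. Computing Walrasian equilibria: Fast algorithms and structural properties. *SODA*. arXiv:1511.04032.
- Soumalias, E.; Heiss, J.; Weissteiner, J.; and Seuken, S. 2025. Prices, bids, values: One ML-powered combinatorial auction to rule them all. *ICML*. arXiv:2411.09355.
- Soumalias, E.; Weissteiner, J.; Heiss, J.; and Seuken, S. 2024. Machine learning-powered combinatorial clock auction. *AAAI*. arXiv:2308.10226.
- Sun, N.; and Yang, Z. 2009. A double-track adjustment process for discrete markets with substitutes and complements. *Econometrica* 77.

# Appendix

## A Convergence

In this section, we strengthen the law of demand and then prove Theorem 1 and Proposition 1.

### A.1 A Law of Demand for Chambers

Let $A$ be a finite set of nonzero integer vectors that contains the unit vectors. A *chamber* of $A$ is a connected component of $\{w:\langle a,w\rangle\ne0\text{ for all }a\in A\}$.

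**Lemma 1.** *Let all bidders have demand type $A$, let $p^\circ$ be robust, and let $K$ be a chamber of $A$. If $p\ge0$ and $p-p^\circ\in\overline K$, then $\langle w,z\rangle\le0$ for all $w\in\overline K$ and $z\in Z(p)$.*

*Proof.* The robust vectors form an open set. By moving $p^\circ$ slightly, we may thus assume $p-p^\circ\in K$. By continuity, it suffices to consider $w\in K$ that is orthogonal to no nonzero integer vector.

We first remove ties at $p$. Put $p'=p-\epsilon w$. If $p_j=0$, then $p_j-p^\circ_j<0$, and so $w_j<0$ because $e_j\in A$. Moreover, any two bundles are tied for a given bidder for at most one value of $\epsilon$. Hence, for small $\epsilon>0$, the vector $p'$ is positive, $p'-p^\circ\in K$, and every bidder has a unique demand at $p'$. Write $Z(p')=\{z'\}$. By (1),

$$\langle w,z\rangle\le\langle w,z'\rangle .$$

Next, consider the prices at which some bidder demands three affinely independent bundles. They lie in finitely many affine subspaces of codimension two, each of which is contained in a hyperplane through $p'$. Move $p^\circ$ slightly so that it avoids these hyperplanes and $p'-p^\circ\in K$ is orthogonal to no nonzero integer vector.

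Along the segment from $p^\circ$ to $p'$, each bidder's demand is now unique except at finitely many points. At each such point, her demand set is collinear, so her demand jumps by a multiple $s$ of a vector in $A$. The law of demand gives $\langle s,p'-p^\circ\rangle<0$. Since $w$ and $p'-p^\circ$ lie in the same chamber, $\langle s,w\rangle<0$ as well. The excess demand at $p^\circ$ is zero, so $z'$ is the sum of all jumps. Therefore $\langle w,z'\rangle\le0$. ∎

### A.2 Proof of Theorem 1

For $q\in\mathbb R^m$, let $|q|_{(1)}\le\dots\le|q|_{(m)}$ be its sorted absolute values. Our potential is the ordered weighted norm

$$\Phi(q)=\sum_{r=1}^m\omega_r|q|_{(r)}=\max_{\pi,\sigma}\sum_{j=1}^m\omega_{\pi(j)}\sigma_jq_j .\tag{4}$$

The maximum is over permutations $\pi$ and signs $\sigma\in\{\pm1\}^m$, and the equality is the rearrangement inequality.

Fix a step. Write $q=p^t-p^*$, $z=z^t$, $h_j=\gamma_{t,j}z_j$ and $\tilde q=q+h$. We number the items and choose signs according to the errors *after* the step:

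$$0\le\sigma_1\tilde q_1\le\dots\le\sigma_m\tilde q_m .$$

The cone $K=\{w:0<\sigma_1w_1<\dots<\sigma_mw_m\}$ is a chamber of $B$. Since $\|h\|_\infty<\delta$, the vector $p^\circ=p^*-h$ is robust, and $p^t-p^\circ=\tilde q\in\overline K$. Set $y_j=\sigma_jz_j$. Lemma 1 with $w=(0,\dots,0,\sigma_r,\dots,\sigma_m)$ yields

$$y_r+y_{r+1}+\dots+y_m\le0\qquad\text{for every }r.\tag{5}$$

By (4) and (3),

$$\Phi(\tilde q)-\Phi(q)\le\sum_r\omega_r\sigma_rh_r\le\gamma_t\sum_r\omega_r\big(\kappa y_r^+-y_r^-\big).\tag{6}$$

Place $y_r^+$ positive tokens and $y_r^-$ negative tokens at index $r$. No index holds both kinds. Scanning from $m$ downward, (5) lets us match every positive token at an index $r$ to a distinct negative token at an index $r'>r$. Such a pair contributes

$$\kappa\omega_r-\omega_{r'}\le\kappa\omega_r-\omega_{r+1}=-1$$

to the last sum in (6). Each unmatched negative token also contributes at most $-1$. There are at least $\lceil\|z\|_1/2\rceil$ negative tokens, so

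$$\Phi(\tilde q)\le\Phi(q)-\gamma_t\lceil\|z\|_1/2\rceil .$$

Replacing a negative price by zero only reduces its absolute error. Thus $\Phi(p^{t+1}-p^*)\le\Phi(\tilde q)$. Summing over $t$ and using $0\le\Phi(q)\le S_m\|q\|_\infty$ proves the bound.

Finally, (5) gives $\sigma_mh_m\le0$. Hence

$$\|p^{t+1}-p^*\|_\infty\le\|\tilde q\|_\infty=\sigma_m(q_m+h_m)\le\|q\|_\infty.\qquad∎$$

### A.3 Proof of Proposition 1

The chambers of $\{\pm e_j\}\cup\{e_j-e_k:j\ne k\}$ are the strict orderings of the numbers $0,w_1,\dots,w_m$. Define $q,z,h,\tilde q$ and $p^\circ$ as in Appendix A.2, and assume inductively that $q\le0$.

Suppose that a largest coordinate $\tilde q_j$ is positive. Then $\tilde q$ and $e_j$ lie in a common closed chamber, so Lemma 1 gives $z_j\le0$. This implies $\tilde q_j\le q_j\le0$, a contradiction. Therefore $\tilde q\le0$ and $p^{t+1}\le p^*$.

It follows that $\tilde q$ and $(-1,\dots,-1)$ lie in a common closed chamber. Lemma 1 now gives $\sum_jz_j\ge0$. If $z\ne0$, then $\sum_jz_j^+\ge1$, so the sum of the prices rises by at least $\mu\gamma$. In total, this sum can rise by at most $\|p^*-p^0\|_1$. ∎

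## B Proof of Theorem 2

In this section, we construct the market, compute its excess demand near $\hat p$, and show that the prices cannot escape.

### B.1 Items and Prices

Since $v$ is not bidirected, there is a positive vector $\bar p$ at which its demand set spans a segment $[x,x']$ whose direction $s=x'-x$ is parallel to no vector of $B$. Choose $k$ in the support of $s$ with $|s_k|$ minimal. By exchanging $x$ and $x'$ if necessary, assume $s_k>0$. Let $J$ be the rest of the support, and put $\sigma_j=\operatorname{sign}s_j$.

The support either has at least three elements, or has two elements whose entries differ in magnitude. In both cases, $\sum_{j\in J}|s_j|>s_k$. We can therefore fix $\theta\in(0,1)$ with

$$\theta\sum_{j\in J}|s_j|>s_k .\tag{7}$$

Since $\kappa>1$, there is a rational $\rho$ with $1<\rho\le2\kappa/(\kappa+1)$. Choose $L\ge1$ with $\rho^Ls_k\ge\sum_{j\in J}|s_j|$. Then choose a positive integer $N$ such that

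$$n_\ell=Ns_k\rho^{\ell-1},\qquad\ell=1,\dots,L+1,$$

are even integers.

We add new items in layers $G_0,\dots,G_{L+1}$. The outer layers $G_0=\{f\}$ and $G_{L+1}=\{g\}$ have one item each, and every other layer has two. Extend $\bar p$ by giving each new item the price $1$. Fix

$$1>\theta_0>\theta_1>\dots>\theta_{L+1}>\theta .$$

For $\eta\in(0,1)$, define

$$q_k=\eta,\qquad q_j=-\eta\theta\sigma_j\ \ (j\in J),\qquad q_j=\eta\theta_\ell\ \ (j\in G_\ell),$$

and $q_j=0$ otherwise. Put $p^*=\bar p-q$ and $\hat p=\bar p+q$. By (7), $\langle s,q\rangle<0$. We can thus fix $\eta$ so small that both vectors are positive, $v$ demands only $x$ at $p^*$, and $v$ demands only $x'$ at $\hat p$.

### B.2 Bidders

For every $b\in B$ with $\langle b,q\rangle<0$, there is an elementary bidder who has unique demands at $p^*$ and at $\hat p$, and whose demand changes by $b$ from the former to the latter. We call her a *$b$-switcher*. If $b=e_j-e_i$, take a unit-demand bidder with values $\bar p_i+1$ and $\bar p_j+1$ for items $i$ and $j$. If $b=\pm\mathbf 1_S$ with $|S|\le2$, take a single-minded bidder with value $\sum_{j\in S}\bar p_j$ for $S$.

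The market has the following bidders.

- (a) There are $N$ copies of $v$.
- (b) There are $n_1$ switchers for $e_f-e_k$. The required inner product is $\eta(\theta_0-1)<0$.
- (c) For each $j\in J$, there are $N|s_j|$ switchers for $-e_g-\sigma_je_j$. The inner product is $\eta(\theta-\theta_{L+1})<0$. There are also $n_{L+1}-N\sum_{j\in J}|s_j|\ge0$ switchers for $-e_g$.
- (d) For $\ell=1,\dots,L+1$, there are $n_\ell$ *movers of level $\ell$*. Each has a home item in $G_{\ell-1}$, and the homes are distributed evenly. A mover is unit-demand, with value $2$ for her home and for each item of $G_\ell$.
- (e) For $1\le\ell\le L$ and each $j\in G_\ell$, there are $n_\ell$ *guards*. Each wants one copy of $j$ and values it at $\hat p_j$.
- (f) For each item, there are bidders who want one copy at a value exceeding its price under both $p^*$ and $\hat p$. We add enough of them to make the capacities below positive and at least as large as the original capacities of $v$.

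At $p^*$, every bidder has a unique demand. In particular, movers buy their home items and guards buy. Define $c$ as the aggregate demand at $p^*$. Then $p^*$ is robust.

### B.3 Excess Demand near $\hat p$

At $\hat p$, each mover of level $\ell$ strictly prefers the items of $G_\ell$ to her home and to buying nothing. Choose $\varepsilon>0$ such that, throughout $Q$, this remains true, all prices are positive, and the bidders in (a), (b), (c) and (f) have the same unique demands as at $\hat p$.

Let $p\in Q$ and $z\in Z(p)$. The bidders in (a) contribute $Ns$ to $z$, which (b) and (c) cancel on the original items. Item $f$ gains $n_1$ switchers and loses $n_1$ movers. Item $g$ gains $n_{L+1}$ movers and loses $n_{L+1}$ switchers. Thus $z$ vanishes outside $G_1,\dots,G_L$.

Now fix $1\le\ell\le L$ and put $a=n_{\ell+1}/2=\rho n_\ell/2<n_\ell$. For $j\in G_\ell$,

$$z_j=\#\{\text{level-}\ell\text{ movers choosing }j\}-a-\#\{\text{guards of }j\text{ not buying}\}.\tag{8}$$

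The sum over $G_\ell$ is at most $n_\ell-\rho n_\ell<0$. This proves part 1.

### B.4 The Prices Cannot Escape

Set $\bar\gamma=\varepsilon/(2\kappa n_L)$. By (8), a step taken from $Q$ changes each price by at most $\varepsilon$.

For a fixed schedule, the sums $\sum_{\tau<t}\gamma_\tau\psi(z^\tau)$ take only countably many values. Therefore, for almost every $p^0$, the two prices in a layer never coincide while the run is in $Q$. We consider such a $p^0$.

Fix a layer $G_\ell$ with $1\le\ell\le L$, and let $u_1,u_2$ be the deviations of its two prices from $\hat p$. We show by induction, simultaneously for all such layers, that

$$\text{(i) }\max(u_1,u_2)\le\varepsilon,\qquad\text{(ii) }|u_1-u_2|\le2\varepsilon,\qquad\text{(iii) }u_1+u_2\ge-4\varepsilon .$$

These inequalities hold initially. They imply $|u_1|,|u_2|\le3\varepsilon$. Since the other prices do not move, they keep the run in $Q$, and no price is truncated at zero.

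Assume that they hold before a step, and say $u_1<u_2$. All level-$\ell$ movers then choose the first item.

For (i), if $u_j>0$, no guard of $j$ buys, and (8) gives $z_j<0$. If $u_j\le0$, the new deviation is at most $\varepsilon$.

For (ii), equation (8) gives $z_1\ge-a\ge z_2$. Since $\psi$ is increasing, the positive difference $u_2-u_1$ does not grow. It falls by at most $2\varepsilon$, so (ii) is preserved.

For (iii), suppose first that $u_2\ge0$. Then (ii) gives $u_1+u_2\ge-2\varepsilon$, and the new sum is at least $-4\varepsilon$. If instead $u_2<0$, all guards in the layer buy, so $(z_1,z_2)=(n_\ell-a,-a)$. The sum then changes by

$$\gamma_t\big(\kappa(n_\ell-a)-a\big)=\gamma_tn_\ell\Big(\kappa-\frac{(\kappa+1)\rho}{2}\Big)\ge0 .$$

This completes the induction and proves part 2. ∎

## C Lower Bounds

In this section, we prove Theorems 3 and 4 using one family of markets.

Given capacities $c_1,\dots,c_m$, the *path market* has a group of $c_j$ unit-demand bidders for each item $j$. For $j<m$, group $j$ values item $j$ at $6\Delta+1$ and item $j+1$ at $6\Delta$. Group $m$ values item $m$ at $3\Delta+1$. All other values are zero. The vector $p^*=(3\Delta,\dots,3\Delta)$ is $\frac12$-robust, with group $j$ buying item $j$.

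At prices in $[\Delta,5\Delta]^m$, group $j<m$ switches to item $j+1$ when $p_j>p_{j+1}+1$, and group $m$ drops out when $p_m>3\Delta+1$. Let $o_j$ be the number of bidders of group $j$ who do not demand item $j$, and put $o_0=0$. Then

$$z_j=o_{j-1}-o_j .\tag{9}$$

In particular, $\|z\|_\infty\le\|c\|_\infty$, so the steps in both theorems are small. By the monotonicity in Theorem 1, the prices stay in $[\Delta,5\Delta]^m$. As in Appendix B.4, almost every starting point produces no ties. Hence $o_j\in\{0,c_j\}$ at every step.

### C.1 Proof of Theorem 3

For $j\ge2$, let $\kappa_j=1+\mu(1-c_j/c_{j-1})^+$. If $o_{j-1}=c_{j-1}$, then $z_j^+\ge(c_{j-1}-c_j)^+$. Therefore

$$\psi(z)_j\ge\kappa_jo_{j-1}-o_j ,$$

and this also holds if $o_{j-1}=0$. For $j=1$, we have $\psi(z)_1=-o_1$. Define weights by $w_m=1$ and $w_{j-1}=\kappa_jw_j$. The weighted sum telescopes:

$$\langle w,\psi(z)\rangle\ge-w_1o_1+\sum_{j=2}^m(w_{j-1}o_{j-1}-w_jo_j)=-o_m\ge-c_m .$$

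Thus $\langle w,p^t\rangle$ falls by at most $\gamma_tc_m$ at step $t$.

If the run clears at step $T$, then (9) forces $o_j=0$ for all $j$. This gives $p_j^T\le3\Delta+m$. Since $p_j^0\ge4\Delta$ and $\Delta\ge2m$, every price has fallen by at least $\Delta/2$. Hence

$$\sum_{t<T}\gamma_t\ge\frac{\Delta}{2c_m}\sum_jw_j .\tag{10}$$

For the first claim, take $c_j=m^{m-j}$. Then $\kappa_j\ge\kappa(1-1/m)$. Since $(1-1/m)^{m-1}\ge1/e$, we get $w_j\ge\kappa^{m-j}/e$, and so $\sum_jw_j\ge\omega_m/e$.

For the second claim, take $c_j=1$ if $m-j$ is even and $c_j=2$ otherwise. Then $w_1=(1+\mu/2)^{\lfloor m/2\rfloor}$.

In both cases $c_m=1$, so (10) completes the proof. ∎

### C.2 Proof of Theorem 4

Take the path market with all $c_j=1$, and define the *heights*

$$H_j=\frac{p_j-(3\Delta+1+m-j)}{\gamma}.$$

Bidder $j<m$ switches exactly when $H_j>H_{j+1}$, and bidder $m$ drops out exactly when $H_m>0$. Initially, all heights are at least $\Delta/(2\gamma)$.

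While all heights are positive, the market does not clear, and (9) gives the following dynamics. Every local maximum of $H_1,\dots,H_m$, including one at an end of the path, falls by $1$. Every interior local minimum rises by $\kappa$. All other heights stay fixed.

**The heights remain uneven.** Since $\kappa$ is an integer, $|H_j-H_{j+1}|$ is always at least the distance $d_j$ from the initial difference to the nearest integer. Since $\Delta/\gamma$ is an integer, the initial heights modulo $1$ are independent and uniform. Hence $d_1,\dots,d_{m-1}$ are independent and uniform on $[0,\frac12]$. By Hoeffding's inequality, with probability at least $1-e^{-(m-1)/50}$, we have at all times

$$V:=\sum_{j<m}|H_j-H_{j+1}|\ge\sum_{j<m}d_j\ge\frac{m-1}{5}.\tag{11}$$

We assume (11) from now on.

**A slowly growing potential.** Let $\lambda=\ln(3/2)$, $F_j=e^{-\lambda H_j}$ and $\Psi=\sum_jF_j$. A falling height adds $F_j/2$ to $\Psi$. Since $\kappa\ge2$, a rising height removes at least $F_j/2$.

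Let $k$ be a global maximum of $H$, so that $F_k=\min_jF_j$. Walk away from $k$ in both directions, and let $U$ be the total ascent encountered. Each maximal ascending stretch joins an interior local minimum $i$ to a local maximum $j\ne k$, and each of these extrema belongs to exactly one such stretch. By the mean value theorem,

$$F_i-F_j\ge\lambda F_k(H_j-H_i).$$

Summing over the stretches, the next value $\Psi'$ satisfies

$$\Psi'-\Psi\le\tfrac12F_k(1-\lambda U).$$

So $\Psi$ can grow only if $U<1/\lambda$. In that case, (11) gives

$$(H_k-H_1)+(H_k-H_m)=V-2U\ge\frac{m-1}{5}-\frac2\lambda .$$

It follows that $\Psi\ge\max(F_1,F_m)\ge F_k\,e^{\lambda(m-1)/10-1}$. In either case,

$$\ln\Psi'-\ln\Psi\le2\left(\tfrac23\right)^{(m-1)/10}.\tag{12}$$

**The required growth.** Initially, $\ln\Psi\le\ln m-\lambda\Delta/(2\gamma)$. Since $\Delta\ge2m$ and $\gamma<1/4$, we have $\ln m\le m/2\le\Delta/(16\gamma)$. As $\lambda>0.4$, the initial value of $\ln\Psi$ is at most $-\Delta/(8\gamma)$.

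The run cannot clear until some height is nonpositive, and at that point $\ln\Psi\ge0$. By (12), this takes at least $(3/2)^{(m-1)/10}\Delta/(16\gamma)$ steps. ∎
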